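\documentclass[letterpaper,11pt,leqno]{amsart}
\usepackage{geometry,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbf{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Argmin}{Argmin}

\begin{document}

\title[A short proof for the forward-backward penalty scheme]{A short convergence proof for the splitting forward-backward penalty scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Czarnecki, Noun and Peypouquet proposed to solve the inclusion $0\in Ax+\nabla\Phi(x)+N_C(x)$ in a Hilbert space by a forward-backward algorithm in which the constraint is replaced by two penalty functions, only one of them smooth. They proved weak ergodic convergence in general, strong convergence under strong monotonicity, and weak convergence of the iterates when $A$ is a subdifferential. We derive the three results from a single inequality, whose proof uses only convexity, monotonicity and the descent lemma. The argument also gives slightly more: the steps need not be square summable, and the iterates converge strongly as soon as either the objective or the penalty is boundedly inf-compact.
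\end{abstract}

\maketitle

\section{Introduction}

In 2010, H.~Attouch and M.-O.~Czarnecki \cite{AC} considered the differential inclusion
\[
\dot x(t)+Ax(t)+\beta(t)\,\partial\Psi(x(t))\ni 0
\]
in a real Hilbert space $\HH$, with $A$ maximal monotone and $\Psi$ convex. Under an integrability condition linking $\beta$ to the conjugate of $\Psi$, they found that the averages of a trajectory converge weakly to a zero of $A+N_C$, where $C=\Argmin\Psi$.

\subsection*{Penalty algorithms}
Discrete versions soon followed. Attouch, Czarnecki and Peypouquet treated an implicit scheme \cite{ACP1} and a semi-implicit one \cite{ACP2} in 2011, and J.~Peypouquet \cite{Pey} an explicit one in 2012. In 2013, N.~Noun and Peypouquet \cite{NP} replaced a compactness assumption of \cite{ACP2} by a bound on the growth of the penalty parameter. In 2014, Czarnecki, Noun and Peypouquet \cite{CNP} gathered these methods into the iteration
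\begin{equation*}
x_{n+1}=(I+\lambda_nA+\lambda_n\beta_n\partial\Psi_2)^{-1}\big(x_n-\lambda_n\nabla\Phi(x_n)-\lambda_n\beta_n\nabla\Psi_1(x_n)\big),\tag{SFBP}
\end{equation*}
which seeks a zero of $A+\nabla\Phi+N_C$ for $C=\Argmin\Psi_1\cap\Argmin\Psi_2$. Their main result consists of three theorems, on ergodic, strong and weak convergence. Its proof rests on a long basic estimate, followed by separate sets of estimates for the last two theorems.

\subsection*{One gap for three theorems}
We attach to each solution $u$ a sequence of \emph{gaps} $G_n\ge0$, and prove that $\|x_n-u\|$ converges and $\sum\lambda_nG_n<\infty$. The proof is short because all the explicit terms are handled together, as the gradient of one nonnegative convex function that vanishes at $u$. It is needed only once because $G_n$ retains the term that is usually discarded by monotonicity of $A$. As a result, $G_n$ bounds the squared distance to $u$ in the strongly monotone case, and the excess of the penalized objective over the optimal value in the subdifferential case.

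\subsection*{Organization of the paper}
Section~\ref{S:results} contains the statements. Section~\ref{S:comparison} says what is borrowed from earlier proofs and what is dispensed with. Section~\ref{S:example} gives an example that explains one step of the argument. The proofs occupy Section~\ref{S:proofs}, which can be read directly after Section~\ref{S:results}.

\section{Main results}\label{S:results}

We write $f^*(z)=\sup_x\{\la z,x\ra-f(x)\}$ for the Fenchel conjugate, $\delta_C$ for the indicator function of $C$, $N_C=\partial\delta_C$ for its normal cone and $\sigma_C=\delta_C^*$ for its support function. Thus $\sigma_C(z)=\la z,u\ra$ whenever $z\in N_C(u)$. For real $t$, we set $t^+=\max\{t,0\}$.

\subsection{Assumptions}
The operator $A:\HH\rightrightarrows\HH$ is maximal monotone, $\Phi,\Psi_1:\HH\to\R$ are convex and differentiable, and $\Psi_2:\HH\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. The set $C=\Argmin\Psi_1\cap\Argmin\Psi_2$ is nonempty. As in \cite{CNP}, we normalize $\min\Psi_1=\min\Psi_2=0$, so that $C$ is the zero set of
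\[
\Psi=\Psi_1+\Psi_2\ge0.
\]
The numbers $\lambda_n$ and $\beta_n$ are positive, and our hypothesis is
\begin{equation*}
\left\{\begin{array}{rl}
i)&\T=A+\nabla\Phi+N_C\text{ is maximal monotone, and }S=\T^{-1}(0)\ne\emptyset;\\[3pt]
ii)&\nabla\Phi\text{ and }\nabla\Psi_1\text{ have Lipschitz constants }L_\Phi\ge0\text{ and }L_{\Psi_1}\ge0;\\[3pt]
iii)&\sum_n\lambda_n\beta_n\big[\Psi^*(z/\beta_n)-\sigma_C(z/\beta_n)\big]<\infty\text{ for all }z\in N_C(\HH);\\[3pt]
iv)&\sum_n\lambda_n=\infty\text{ and }\limsup_n\lambda_nL_n<2,\text{ where }L_n=L_\Phi+\beta_nL_{\Psi_1}.
\end{array}\right.\tag{H}
\end{equation*}

\subsubsection*{On Parts i)--iii)}
They coincide with the first three parts of Hypothesis $({\rm H}_0)$ in \cite{CNP}.

\subsubsection*{On Part iv)}
Besides $\sum\lambda_n=\infty$, Hypothesis $({\rm H}_0)$ requires $\sum L_\Phi\lambda_n^2<\infty$ and $\limsup L_{\Psi_1}\lambda_n\beta_n<2$. The former forces $L_\Phi\lambda_n\to0$. Hence $({\rm H}_0)$ implies (H).

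\subsection{Convergence results}
Throughout, $(x_n)_{n\ge1}$ is any sequence satisfying (SFBP). This means that there are $a_n\in Ax_{n+1}$ and $b_n\in\partial\Psi_2(x_{n+1})$ with
\begin{equation}\label{E:step}
\frac{x_n-x_{n+1}}{\lambda_n}=a_n+\beta_nb_n+\nabla\Phi(x_n)+\beta_n\nabla\Psi_1(x_n).
\end{equation}
Its averages are
\[
z_n=\frac1{\tau_n}\sum_{k=1}^n\lambda_kx_k\qquad\text{and}\qquad\widehat z_n=\frac1{\tau_n}\sum_{k=1}^n\lambda_kx_{k+1},\qquad\text{where }\tau_n=\sum_{k=1}^n\lambda_k.
\]

\begin{thm}\label{T:ergodic}
Under {\rm(H)}, both $(z_n)$ and $(\widehat z_n)$ converge weakly, to the same point of $S$.
\end{thm}

\begin{thm}\label{T:strong}
Under {\rm(H)}, if $A$ is strongly monotone or $\Phi$ is strongly convex, then $S$ has a single element and $(x_n)$ converges to it in norm.
\end{thm}

We call $f$ \emph{boundedly inf-compact} when every bounded subset of a sublevel set $\{f\le M\}$, $M\in\R$, is relatively compact for the norm.

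\begin{thm}\label{T:weak}
Assume {\rm(H)} with $A=\partial\Phi_2$, where $\Phi_2$ is proper, convex and lower semicontinuous, and put $F=\Phi+\Phi_2$. Consider the conditions
\begin{itemize}
\item[(i)] $\liminf\lambda_n\beta_n>0$, and $F$ or $\Psi$ is boundedly inf-compact;
\item[(ii)] $\liminf\lambda_n\beta_n>0$, and there is $K>0$ with $\beta_{n+1}-\beta_n\le K\lambda_{n+1}\beta_{n+1}$ for all $n$;
\item[(iii)] $\Psi_1=\Psi_2=0$.
\end{itemize}
Each of them implies that $(x_n)$ converges weakly to a point of $S=\Argmin_CF$. Under {\rm(i)} the convergence is strong. Under {\rm(ii)} or {\rm(iii)}, $F(x_n)\to\min_CF$.
\end{thm}

These statements contain \cite[Theorems 1--3]{CNP}. Apart from the weaker Part iv), there are three differences. The convergence of $(z_n)$ does not require $(\lambda_n)\in\ell^2$. In case (i), strong convergence holds also when the inf-compact function is $F$. In case (ii), $(\lambda_n)$ may be unbounded.

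\section{Comparison with earlier and more recent proofs}\label{S:comparison}

\subsection{The basic estimate}
In \cite[Section 5.1]{CNP}, the terms $\nabla\Phi(x_n)$ and $\beta_n\nabla\Psi_1(x_n)$ are estimated separately. This takes four claims and the Baillon--Haddad theorem, and vanishing Lipschitz constants have to be set aside. The outcome involves five constants and a factor $1-aL_\Phi\lambda_n^2$ in front of $\|x_{n+1}-u\|^2$, which is why square summability is needed. Here this work is done by the three lines of \eqref{E:shift}, and one constant remains.

Several ideas are inherited. The use of $\Psi^*$ to absorb the normal vector is due to \cite{AC,ACP1}. The two instances of \eqref{E:shift} that we use amount to classical three-point inequalities, one for function values and one usually derived from cocoercivity. Averaging bounds of these two kinds is done, for $\Psi_1$ alone, in \cite{ACP2,CNP}. The passage from the estimate to Theorem~\ref{T:ergodic} is Passty's argument \cite{Pas}, as in all of these papers.

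\subsection{The subdifferential case}
For case (i), \cite{CNP} proves a new inequality for $\operatorname{dist}(x_n,S)^2$ and then appeals to a dichotomy from \cite{ACP2}, which goes back to Baillon and Cominetti \cite{BaiCom}. We need neither: a subsequence with vanishing gap provides a strong cluster point in $S$, and by the standard Fej\'er argument one such point is enough.

For cases (ii) and (iii) we keep the idea, used in \cite{Pey,NP,CNP}, that the penalized objective almost decreases. The term-by-term summation by which \cite{CNP} identifies its limit is replaced by the pointwise bound \eqref{E:value}. Our final truncation is close in spirit to a lemma on slowly increasing sequences of Alber, Iusem and Solodov \cite{AIS}.

\subsection{Related schemes}
Bo\c{t} and Csetnek \cite{BC} prove ergodic and strong convergence for a cocoercive penalty operator. Qu, Staudigl and Peypouquet \cite{QSP} allow a smooth and a nonsmooth penalty, together with inertia and Tikhonov regularization. Both papers estimate the two explicit terms separately and assume $(\lambda_n)\in\ell^2$. Closer to our viewpoint, Bo\c{t}, Chenchene, Csetnek and Hulett \cite{BCCH} merge the smooth terms into one function and pair each iterate with the parameter that produced it, as we do. They obtain weak convergence and rates from a weighted Lyapunov function, for minimization problems with power-law parameters. These works have other aims, and do not cover the three theorems in the generality of \cite{CNP}.

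\section{An illustration: a rapidly growing penalty}\label{S:example}

The basic estimate controls $\sum\lambda_n\beta_n\Psi(x_{n+1})$, whereas the treatment of case (ii) in the arXiv version of \cite{CNP} uses $\sum\lambda_n\beta_n\Psi(x_n)$. The two series converge together if $\lambda_n\beta_n$ stays between two positive constants. When $L_{\Psi_1}=0$, however, the hypotheses give no upper bound on $\lambda_n\beta_n$, and the second series can diverge. Take
\[
\HH=\R,\quad A=0,\quad\Phi(x)=-x,\quad\Psi_1=0,\quad\Psi_2(x)=\tfrac12x^2,\quad\lambda_n=1,\quad\beta_n=2^{2^n}.
\]
Then $C=S=\{0\}$, we may take $L_\Phi=L_{\Psi_1}=0$, and the series in Part iii) is $\frac{z^2}2\sum1/\beta_n$. So $({\rm H}_0)$ holds, and so does (ii) with $K=1$. The iteration reads $x_{n+1}=(1+x_n)/(1+\beta_n)$, whence $x_n\to0$ and $\beta_nx_{n+1}\to1$. Therefore
\[
\lambda_n\beta_n\Psi(x_n)=\tfrac12(\beta_{n-1}x_n)^2\to\tfrac12.
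\]
The truncation in Subsection~\ref{SS:growth} avoids this series.

\section{Proofs}\label{S:proofs}

We use the descent lemma \cite{Ber}: if $f:\HH\to\R$ has an $L$-Lipschitz gradient, then
\begin{equation}\label{E:descent}
f(y)\le f(x)+\la\nabla f(x),y-x\ra+\tfrac L2\|y-x\|^2\qquad\text{for all }x,y\in\HH.
\end{equation}
We also need two standard lemmas, the second due to Opial \cite{Opi} and Passty \cite{Pas}.

\begin{lem}\label{L:real}
Let $r_n,d_n,\eps_n\ge0$ satisfy $r_{n+1}-r_n+d_n\le\eps_n$ for large $n$. If $\sum\eps_n<\infty$, then $(r_n)$ converges and $\sum d_n<\infty$.
\end{lem}

\begin{proof}
For large $n$, the nonnegative quantity $r_n+\sum_{k\ge n}\eps_k$ drops by at least $d_n$ at step $n$.
\end{proof}

\begin{lem}\label{L:opial}
Suppose that $\|x_n-u\|$ converges for each $u\in S$, and let $(y_n)$ be $(x_n)$ or $(\widehat z_n)$. If $S$ contains all weak cluster points of $(y_n)$, then $(y_n)$ has a weak limit in $S$.
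\end{lem}

\begin{proof}
The sequence $(y_n)$ is bounded. Let $u,u'$ be weak cluster points. Expanding $\|x_n-u'\|^2-\|x_n-u\|^2$ shows that $\la x_n,u-u'\ra$ converges, hence so does $\la y_n,u-u'\ra$. The limit equals both $\la u,u-u'\ra$ and $\la u',u-u'\ra$, so $u=u'$.
\end{proof}

By Part iv) of (H), we can fix $\theta\in(0,1)$ and $n_0\ge2$ such that
\begin{equation}\label{E:theta}
(1+\theta)\lambda_nL_n\le2(1-\theta)\qquad\text{for }n\ge n_0.
\end{equation}
Given $w\in\T u$, write $w=a+\nabla\Phi(u)+v$ with $a\in Au$ and $v\in N_C(u)$. Put
\[
D(x)=\Phi(x)-\Phi(u)-\la\nabla\Phi(u),x-u\ra,
\]
and define the gap as the following sum of four finite, nonnegative terms:
\begin{equation}\label{E:gap}
G_n=\la a_n-a,x_{n+1}-u\ra+D(x_{n+1})+\beta_n\Psi(x_{n+1})+|\la v,x_{n+1}-u\ra|.
\end{equation}

\begin{lem}\label{L:main}
There is a summable sequence $\eps_n\ge0$ such that, for $n\ge n_0$,
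\begin{equation}\label{E:main}
\|x_{n+1}-u\|^2-\|x_n-u\|^2+\theta\|x_{n+1}-x_n\|^2+\theta\lambda_nG_n\le2\lambda_n\la w,u-x_{n+1}\ra+\eps_n.
\end{equation}
\end{lem}

For $u\in S$ we always take $w=0$. Lemmas~\ref{L:real} and~\ref{L:main}, together with $\sum\lambda_n=\infty$, then give:

\begin{prop}\label{P:basic}
We have $\|x_{n+1}-x_n\|\to0$. For each $u\in S$, the sequence $\|x_n-u\|$ converges, $\sum\lambda_nG_n<\infty$, and $\liminf G_n=0$.
\end{prop}

\subsection{Proof of Lemma~\ref{L:main}}
Write $x=x_n$, $y=x_{n+1}$, $p=\la v,y-u\ra$ and $g=D+\beta_n\Psi_1$. The function $g$ is convex and nonnegative, its gradient is $L_n$-Lipschitz, and $g(u)=0$, so that $\nabla g(u)=0$. For any $h\in\HH$, apply in turn \eqref{E:descent} at $x$, convexity, and \eqref{E:descent} at $u$:
\begin{equation}\label{E:shift}
\begin{aligned}
g(y-h)&\le g(x)+\la\nabla g(x),y-h-x\ra+\tfrac{L_n}2\|y-x-h\|^2\\
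&\le g(u-h)+\la\nabla g(x),y-u\ra+\tfrac{L_n}2\|y-x-h\|^2\\
&\le\la\nabla g(x),y-u\ra+\tfrac{L_n}2\big(\|h\|^2+\|y-x-h\|^2\big).
\end{aligned}
\end{equation}
Average the cases $h=0$ and $h=\frac12(y-x)$ with weights $\theta$ and $1-\theta$. The coefficient of $\|y-x\|^2$ becomes $(1+\theta)L_n/4$, so $g\ge0$ and \eqref{E:theta} yield
\begin{equation}\label{E:three}
\la\nabla g(x),y-u\ra\ge\theta g(y)-\frac{1-\theta}{2\lambda_n}\|y-x\|^2.
\end{equation}
Now \eqref{E:step} reads $(x-y)/\lambda_n=(a_n-a)+\beta_nb_n+\nabla g(x)+w-v$. Take the scalar product with $2\lambda_n(y-u)$, and use \eqref{E:three}, $\la a_n-a,y-u\ra\ge0$ and $\la b_n,y-u\ra\ge\Psi_2(y)\ge0$. Since $\theta<1$ and $G_n-|p|=\la a_n-a,y-u\ra+\beta_n\Psi_2(y)+g(y)$, we get
\[
2\la x-y,y-u\ra\ge2\theta\lambda_n(G_n-|p|)-2\lambda_np-(1-\theta)\|y-x\|^2+2\lambda_n\la w,y-u\ra.
\]
The left-hand side equals $\|x-u\|^2-\|y-u\|^2-\|y-x\|^2$. So we have \eqref{E:main} with $\eps_n$ replaced by $\lambda_n(2\theta|p|+2p-\theta G_n)$, which is at most $\lambda_n\big(4p^+-\theta\beta_n\Psi(y)\big)$. This in turn is at most
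\[
\eps_n:=\lambda_n\sup_{\xi\in\HH}\big\{4\la v,\xi-u\ra-\theta\beta_n\Psi(\xi)\big\}
=\theta\lambda_n\beta_n\left[\Psi^*\Big(\frac{4v}{\theta\beta_n}\Big)-\sigma_C\Big(\frac{4v}{\theta\beta_n}\Big)\right].
\]
Indeed, $\xi=u$ shows that $\eps_n\ge0$, which settles the case $p\le0$, and $\xi=y$ settles the case $p>0$. As $4v/\theta\in N_C(u)$, Part iii) of (H) gives $\sum\eps_n<\infty$.\qed

\subsection{Weak ergodic convergence: proof of Theorem~\ref{T:ergodic}}
Let $w\in\T u$. Summing \eqref{E:main} from $n_0$ onwards shows that
\[
\tau_n\la w,\widehat z_n-u\ra=\sum_{k=1}^n\lambda_k\la w,x_{k+1}-u\ra
\]
is bounded above. Since $\tau_n\to\infty$, each weak cluster point $\bar z$ of $(\widehat z_n)$ satisfies $\la w,u-\bar z\ra\ge0$. This holds on the whole graph of $\T$, so $\bar z\in S$ by maximality. By Proposition~\ref{P:basic} and Lemma~\ref{L:opial}, $(\widehat z_n)$ has a weak limit in $S$. Finally, $\widehat z_n-z_n$ is the weighted average of the increments $x_{k+1}-x_k$. These tend to $0$ in norm, hence so does $\widehat z_n-z_n$.\qed

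\subsection{Strong convergence: proof of Theorem~\ref{T:strong}}
Let $u\in S$. For some $c>0$ independent of $n$, the first or the second term of \eqref{E:gap} is at least $c\|x_{n+1}-u\|^2$. Since $\liminf G_n=0$, the limit of $\|x_n-u\|$ is $0$. In particular, $u$ is unique.\qed

\subsection{Weak convergence: proof of Theorem~\ref{T:weak}}
The monotone operator $\partial(F+\delta_C)$ extends $\T$, so the two are equal and $S=\Argmin_CF$. Fix $u\in S$ and set $m=F(u)=\min_CF$. Adding
\[
\Phi_2(x_{n+1})\le\Phi_2(u)+\la a_n,x_{n+1}-u\ra\quad\text{and}\quad\Phi(x_{n+1})=\Phi(u)+D(x_{n+1})-\la a+v,x_{n+1}-u\ra,
\]
we obtain
\begin{equation}\label{E:value}
E_n:=F(x_{n+1})+\beta_n\Psi(x_{n+1})\le m+G_n.
\end{equation}
Moreover $\sum\lambda_n\beta_n\Psi(x_{n+1})\le\sum\lambda_nG_n<\infty$, so $\Psi(x_n)\to0$ in all three cases. As $\Psi$ and $F$ are weakly lower semicontinuous,
\begin{equation}\label{E:cluster}
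x_{n_k}\rightharpoonup\bar x\quad\text{and}\quad\limsup_kF(x_{n_k})\le m\qquad\Longrightarrow\qquad\bar x\in S.
\end{equation}

\subsubsection{Case (i): bounded inf-compactness}
By \eqref{E:value} and $\liminf G_n=0$, some subsequence satisfies $\limsup F(x_{n_k})\le m$. It is bounded, and eventually lies in a sublevel set of $F$ and in one of $\Psi$. Hence it has a strong cluster point $\bar x$, which belongs to $S$ by \eqref{E:cluster}. By Proposition~\ref{P:basic}, $\|x_n-\bar x\|$ converges, and its limit must be $0$.

\subsubsection{Cases (ii) and (iii): controlled growth of $(\beta_n)$, or no constraint}\label{SS:growth}
The sequence $(x_n)$ is bounded and $F\ge m-\la v,\cdot-u\ra$. After adding a constant to $\Phi_2$, we may thus assume that $m\ge0$ and $F(x_n)\ge0$ for all $n$.

Let $n\ge n_0$. Add \eqref{E:descent} for $\Phi+\beta_n\Psi_1$ at $x_n$ to the subgradient inequality for $\Phi_2+\beta_n\Psi_2$ at $x_{n+1}$. By \eqref{E:step} and \eqref{E:theta},
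\[
E_n\le F(x_n)+\beta_n\Psi(x_n)-\Big(\frac1{\lambda_n}-\frac{L_n}2\Big)\|x_{n+1}-x_n\|^2\le F(x_n)+\beta_n\Psi(x_n).
\]
In case (ii) we have $(1-K\lambda_n)\beta_n\le\beta_{n-1}$. In case (iii) we have $\Psi=0$, and we put $K=0$. In both cases,
\begin{equation}\label{E:slow}
(1-K\lambda_n)E_n\le F(x_n)+\beta_{n-1}\Psi(x_n)=E_{n-1};
\end{equation}
when $K\lambda_n>1$, this holds simply because $E_n,E_{n-1}\ge0$.

Fix $\delta>0$ and let $r_n=(E_n-m-\delta)^+$. If $r_n>0$, then $G_n>\delta$ by \eqref{E:value}. Using \eqref{E:slow} and then \eqref{E:value},
\[
r_n-r_{n-1}\le E_n-E_{n-1}\le K\lambda_n(m+G_n)\le K\Big(1+\frac m\delta\Big)\lambda_nG_n.
\]
The inequality between the extreme terms is also true if $r_n=0$. By Lemma~\ref{L:real}, $(r_n)$ converges, and its limit is $0$ because $0\le r_n\le G_n$ and $\liminf G_n=0$. Since $\delta$ is arbitrary,
\[
\limsup F(x_n)\le\limsup E_n\le m.
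\]
By \eqref{E:cluster} and Lemma~\ref{L:opial}, $(x_n)$ converges weakly to some $\bar x\in S$. Then $\liminf F(x_n)\ge F(\bar x)=m$, and so $F(x_n)\to m$.\qed

\end{document}
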